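# Natural Policy Gradient for LQG Control with a Probabilistic Risk Constraint: A Short Convergence Proof and Its Exact Range of Validity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the claim of Naha and Dey that natural policy gradient (NPG) converges linearly to the global minimizer of the Lagrangian of a chance-constrained linear-quadratic Gaussian problem. As stated, the claim is false, and so are the accompanying gradient dominance and strong duality claims. We give a short proof of gradient dominance and linear convergence that covers every instance in which they hold. The proof reduces the problem to one scalar equation along a curve of ordinary linear-quadratic regulator (LQR) gains. In particular, both properties hold for every multiplier, and there is no duality gap under Slater's condition, whenever the risk-neutral LQR has violation probability at most $\bar\Phi(1/2)\approx30.85\%$. This constant is sharp.

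## I. Introduction

A controller with a small average quadratic cost may still drive the state across a safety limit too often. A chance constraint bounds the frequency of such events. To learn a controller under this constraint, one can add a multiple of the violation probability to the cost and apply a policy gradient method. Since this probability is not a quadratic cost, the global convergence theory of the LQR does not apply directly.

Naha and Dey [1] state that, for a known model, the resulting Lagrangian is gradient dominated (their Lemma 4), that NPG converges linearly to its global minimizer (Lemma 5, their main result), and that strong duality holds (Lemma 6). **These statements cannot be proved in their stated generality:** Section V gives counterexamples with two states and one input. We therefore prove the main result under a condition that is necessary as well as sufficient.

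### A. Related Work

Gradient dominance and NPG convergence for the LQR are due to Fazel et al. [2], and the average-cost version appears in [3]. We use their cost-difference identity, which we rederive. The passage from gradient dominance to a linear rate goes back to Polyak [4]; its use on compact sets of stabilizing gains is described in [5], [6]. Proofs of LQR gradient dominance through convex reformulations are given in [7], [8], and the description of controllers by closed-loop responses is standard [9]. Our duality proof follows the continuity argument that Zhao, You and Başar [10] use for a variance-type constraint.

Three further ideas are borrowed. A stationary Gaussian chance constraint is a variance bound, as exploited in [11]. The gradient of a nonlinear function of the state distribution is an ordinary policy gradient for a policy-dependent cost [12]. Finally, the reciprocal norm of the solution of a regularized quadratic problem is concave in the regularization weight, a fact familiar from spline smoothing and trust-region methods [13], [14].

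### B. Our Approach and Contributions

At each gain, the gradient of the Lagrangian equals the gradient of an LQR cost with state weight $Q+tqq^T$, for a suitable scalar $t$. Stationary points are therefore described by the zeros of one function $f(t)$. Our contributions are the following.

1. Gradient dominance and the linear NPG contraction each hold if and only if $f'>0$ at every zero of $f$.
2. This condition holds for all multipliers when the risk-neutral violation probability is at most $\bar\Phi(1/2)$. Strong duality follows.
3. At every risk-neutral violation probability in $(\bar\Phi(1/2),1/2)$, all three claims of [1] can fail.

The proof differentiates no expectation or Riccati equation and needs no semidefinite program. From control theory it takes only Lyapunov's theorem and the classical LQR theorem. We know of no earlier valid proof for this Lagrangian.

### C. Organization

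Sections II and III describe the problem and the algorithm. Section IV contains the analytical results, Section V the counterexamples, and Section VI the conclusion. The longer proofs are in the appendices.

### D. Notations

| Symbol | Description |
|---|---|
| $\varphi$, $\bar\Phi$ | Standard normal density and upper tail probability |
| $\lVert\cdot\rVert$ | Frobenius norm, or the norm of a Hilbert space |
| $\rho$, $\sigma_{\min}$ | Spectral radius and smallest singular value |
| $\nabla$ | Gradient with respect to the gain $K$ |
| $a\lesssim b$ | $a\le cb$, with $c$ depending only on the problem data and the multiplier $\lambda$ |

## II. Problem Formulation

As in [1, Section IV], the system and policy are

$$x_{k+1}=Ax_k+Bu_k+w_k,\qquad u_k=-Kx_k+\sigma_k,$$

with independent white noises $w_k\sim\mathcal N(0,\Sigma_w)$ and $\sigma_k\sim\mathcal N(0,\Sigma_\sigma)$. The pair $(A,B)$ is stabilizable, and the weights satisfy $Q,R\succ0$. The risky event is $q^Tx_{k+1}\ge\epsilon$, where $\epsilon>0$. We take

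$$W=\Sigma_w+B\Sigma_\sigma B^T\succ0,\qquad q\ne0.$$

Both conditions are implicit in [1], which divides by $\sigma_{\min}(W)$ and by $\sqrt{q^TWq}$.

Let $A_K=A-BK$ and $\mathcal K=\{K:\rho(A_K)<1\}$. For $K\in\mathcal K$, the stationary covariance solves

$$\Sigma_K=W+A_K\Sigma_KA_K^T\succeq W. \tag{1}$$

Omitting the constant $\operatorname{tr}(R\Sigma_\sigma)$, the average cost is $J(K)=\operatorname{tr}((Q+K^TRK)\Sigma_K)$.

The risk $J_c(K)$ is the long-run average of the expected conditional probability of the risky event. By the tower property, it is the long-run average of $P\{q^Tx_{k+1}\ge\epsilon\}$. Since $x_k$ converges in law to $\mathcal N(0,\Sigma_K)$,

$$J_c(K)=g(s(K)),\qquad s(K)=\sqrt{q^T\Sigma_Kq},\qquad g(s)=\bar\Phi(\epsilon/s).$$

The function $g$ is strictly increasing. For $\delta>0$, the control problem is

$$J^*=\inf\{J(K):K\in\mathcal K,\ J_c(K)\le\delta\}. \tag{2}$$

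### A. Structure of the Lagrangian

The Lagrangian is $\mathcal L(K,\lambda)=J(K)+\lambda(J_c(K)-\delta)$. We write $\mathcal L(K)$ when $\lambda>0$ is fixed. Define

$$J_t(K)=J(K)+t\,s(K)^2,\qquad \theta(s)=\frac{\lambda g'(s)}{2s}=\frac{\lambda\epsilon}{2s^3}\varphi(\epsilon/s).$$

For $t\ge0$, $J_t$ is the LQR cost with state weight $Q_t=Q+tqq^T$. The chain rule gives

$$\nabla\mathcal L(K)=\nabla J_t(K)\quad\text{at }t=\theta(s(K)). \tag{3}$$

Each of $\theta$, $\theta'$ and $g''$ is a polynomial in $\epsilon/s$ times $\varphi(\epsilon/s)$, so each is bounded on $(0,\infty)$. We put $\bar t=\sup\theta$.

## III. The NPG Algorithm under Study

We study the known-model update analyzed in [1, Lemma 5],

$$K^+=K-\alpha\nabla\mathcal L(K)\Sigma_K^{-1}, \tag{4}$$

with a constant step size $\alpha>0$. The admissible step sizes and the rate may depend on the initial sublevel set, as they do in [1] through the smoothness constant. Sample-based updates are outside the analysis of both papers.

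## IV. Analytical Results

We first check that a minimizer exists.

**Lemma 1 (Coercivity).** *The function $\mathcal L$ is smooth on $\mathcal K$, and each set $\mathcal K_\zeta=\{K\in\mathcal K:\mathcal L(K)\le\zeta\}$ is compact. In particular, $\mathcal L$ attains its minimum $\mathcal L^*$.*

*Proof.* Smoothness holds because $\Sigma_K$ is rational in $K$ and $s(K)>0$. On $\mathcal K_\zeta$,

$$\zeta+\lambda\delta\ge J(K)\ge\sigma_{\min}(Q)\operatorname{tr}\Sigma_K+\sigma_{\min}(R)\sigma_{\min}(W)\|K\|^2.$$

Thus any sequence in $\mathcal K_\zeta$ has a subsequence along which $(K,\Sigma_K)$ converges. The limit satisfies (1), so its gain is stabilizing by Lyapunov's theorem. It lies in $\mathcal K_\zeta$ by continuity. ∎

We use the classical LQR theorem [15] in the following form. Since $(A,B)$ is stabilizable and $Q_t,R\succ0$, there is a gain $K_t\in\mathcal K$ such that, from every initial state of the noiseless system, $u_k=-K_tx_k$ minimizes $\sum_k(x_k^TQ_tx_k+u_k^TRu_k)$ over all input sequences. In particular, $K_0$ is the risk-neutral gain.

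Let $\mathcal H$ be the Hilbert space of matrix sequences $y=(X_k,U_k)_{k\ge0}$, with square $X_k$, such that

$$X_{k+1}=AX_k+BU_k,\qquad \|y\|^2=\sum_k\operatorname{tr}(X_k^TQX_k+U_k^TRU_k)<\infty.$$

Let $C:\mathcal H\to\ell^2$ be the bounded operator $Cy=(q^TX_k)_k$. A gain $K\in\mathcal K$ has the response $y(K)$ given by $X_k=A_K^kW^{1/2}$ and $U_k=-KX_k$. Then

$$J(K)=\|y(K)\|^2,\qquad s(K)=\|Cy(K)\|.$$

We abbreviate $y_t=y(K_t)$. The next lemma concerns only the ordinary LQR.

**Lemma 2 (The LQR curve).** *The maps $t\mapsto y_t$ and $t\mapsto K_t$ are real analytic on $[0,\infty)$. There is a bounded operator $M\succeq0$ such that, for all $K\in\mathcal K$ and $t\ge0$,*

$$Cy_t=(I+tM)^{-1}Cy_0, \tag{5}$$

$$J_t(K)-J_t(K_t)=\|y(K)-y_t\|^2+t\|C(y(K)-y_t)\|^2. \tag{6}$$

*Moreover, uniformly over $K\in\mathcal K$ and $t\in[0,\bar t]$,*

$$\|y(K)-y_t\|\lesssim\|\nabla J_t(K)\|. \tag{7}$$

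*Proof.* See Appendix I. ∎

Now define the analytic functions

$$z(t)=\frac{\epsilon}{s(K_t)},\qquad f(t)=t-\theta(s(K_t))=t-\frac{\lambda}{2\epsilon^2}z(t)^3\varphi(z(t)).$$

By (3) and (7), the stationary points of $\mathcal L$ are exactly the gains $K_t$ with $f(t)=0$. The condition that decides convergence is

$$f'(t)>0\quad\text{whenever }f(t)=0. \tag{S}$$

It can be guaranteed from the risk-neutral controller alone.

**Lemma 3 (Risk threshold).** *If $J_c(K_0)\le\bar\Phi(1/2)$, that is, if $z(0)\ge1/2$, then (S) holds for every $\lambda>0$.*

*Proof.* If $z$ is constant, then $f'=1$, so assume it is not. Put $b=Cy_t$ and $N=M(I+tM)^{-1}\succeq0$. By (5), $b'=-Nb$ and $b''=2N^2b$. Differentiating $z=\epsilon/\|b\|$ and applying the Cauchy–Schwarz inequality gives

$$z'=\epsilon\frac{\langle b,Nb\rangle}{\|b\|^3}\ge0,\qquad z''=3\epsilon\frac{\langle b,Nb\rangle^2-\|b\|^2\|Nb\|^2}{\|b\|^5}\le0.$$

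Since $0<z\le\epsilon/\sqrt{q^TWq}$, the nonconstant function $z$ is not affine. By analyticity, it is strictly concave. Hence

$$0<tz'(t)<z(t)-z(0)\qquad(t>0). \tag{8}$$

At a zero of $f$ we have $t>0$, and logarithmic differentiation of $z^3\varphi(z)$ yields

$$f'(t)=1-tz'\left(\frac3z-z\right). \tag{9}$$

If $z\ge\sqrt3$, this is at least $1$. Otherwise, (8) and $z(0)\ge1/2$ give

$$f'(t)>1-\left(z-\frac12\right)\left(\frac3z-z\right)=\frac{(z-1)^2(z+3/2)}{z}\ge0.\qquad∎$$

The hypothesis on $z(0)$ entered only in the last step. Thus (9) holds at every zero of $f$, and (8) holds whenever $z$ is nonconstant.

The next two lemmas are the corrected forms of Lemmas 4 and 5 of [1].

**Lemma 4 (Gradient dominance).** *Fix $\lambda>0$. There is a constant $\mu>0$ such that*

$$\mathcal L(K)-\mathcal L^*\le\mu\|\nabla\mathcal L(K)\|^2\qquad\text{for all }K\in\mathcal K \tag{10}$$

*if and only if (S) holds. In that case the minimizer $K^*$ is unique, and $\|K-K^*\|\lesssim\|\nabla\mathcal L(K)\|$.*

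*Proof.* Sufficiency is proved in Appendix II and necessity in Appendix IV. ∎

**Lemma 5 (Convergence rate).** *Fix $\lambda>0$ and assume (S). For every $\zeta\ge\mathcal L^*$ and every sufficiently small $\alpha>0$, there is $\beta\in(0,1)$ such that (4) maps $\mathcal K_\zeta$ into itself and*

$$\mathcal L(K^+)-\mathcal L^*\le\beta\,(\mathcal L(K)-\mathcal L^*)\qquad\text{for all }K\in\mathcal K_\zeta. \tag{11}$$

*The iterates remain stabilizing and converge to $K^*$ geometrically. Conversely, if for each $\zeta$ inequality (11) holds with some $\alpha>0$ and $\beta<1$, then (S) holds.*

*Proof.* Sufficiency is proved in Appendix III and necessity in Appendix IV. ∎

*Remark 1.* The proof in [1, Appendix II] rests on the inequality $\|\nabla\mathcal L\|\ge\|\nabla J\|$. That inequality would force every minimizer of $\mathcal L$ to be the risk-neutral gain, whatever the multiplier. Its derivation differentiates $J_c$ with the law of the state held fixed, and then replaces a weight in $[0,1]$ by $1$ in the expectation of a quantity that changes sign. Neither step is valid.

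### A. Choosing the Lagrange Multiplier

Let $D(\lambda)=\min_{K\in\mathcal K}\mathcal L(K,\lambda)$ and $D^*=\sup_{\lambda\ge0}D(\lambda)$. Weak duality gives $D^*\le J^*$.

**Assumption 1 (Slater's condition).** Some $\bar K\in\mathcal K$ satisfies $J_c(\bar K)<\delta$.

**Lemma 6 (Strong duality).** *If Assumption 1 holds and $J_c(K_0)\le\bar\Phi(1/2)$, then $D^*=J^*$, and both values are attained.*

*Proof.* If $K_0$ is feasible, then $D(0)=J(K_0)=J^*$. Suppose it is not. From $J_t(K_t)\le J_t(\bar K)$ we obtain

$$s(K_t)^2\le s(\bar K)^2+J(\bar K)/t.$$

Thus $J_c(K_t)<\delta$ for large $t$, and by continuity $J_c(K_t)=\delta$ for some $t>0$. Since $\theta$ is proportional to $\lambda$, we can choose $\lambda>0$ so that $f(t)=0$. Then $K_t$ is stationary, so it minimizes $\mathcal L(\cdot,\lambda)$ by Lemmas 3 and 4. Therefore $D(\lambda)=J(K_t)\ge J^*$. ∎

## V. Counterexamples

Both examples can be checked by hand. For $\omega>0$, take

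$$A=\begin{bmatrix}0&1\\0&0\end{bmatrix},\quad B=q=\begin{bmatrix}1\\0\end{bmatrix},\quad Q=I,\quad R=1,\quad \Sigma_w=\operatorname{diag}(\omega/2,1),\quad\Sigma_\sigma=\omega/2.$$

Then $W=\operatorname{diag}(\omega,1)$, and all assumptions of Section II hold. Write $K=[\,a,\ 1-d\,]$. This gain is stabilizing exactly when $|a|<1$, and

$$\Sigma_K=\operatorname{diag}(s^2,1),\qquad s^2=\frac{\omega+d^2}{1-a^2},\qquad J_t=(1+t+a^2)s^2+1+(1-d)^2.$$

Hence $K_t$ has $a=0$ and $d=1/(2+t)$.

**NPG can stay far from the optimum.** Put $m=(2+\theta(s))/(1-a^2)$. By (3), $\partial_a\mathcal L=2ams^2$ and $\partial_d\mathcal L=2dm-2$. The update (4) becomes

$$(a^+,d^+)=(1-2\alpha m)(a,d)+2\alpha m\,(0,1/m). \tag{12}$$

Choose $\omega=1/1600$, $\epsilon=1/20$ and $\lambda=2$. Consider the rectangle

$$\mathcal B=\{|a|\le1/3,\ 1/3\le d\le1\},$$

which contains both the zero gain and the risk-neutral gain. On $\mathcal B$ we have $s\ge1/3$. Since $\varphi<0.4$, it follows that $\theta(s)\le0.54$ and $2\le m<3$. For $\alpha\le1/6$, (12) is therefore a convex combination of two points of $\mathcal B$, so the iterates never leave $\mathcal B$.

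On $\mathcal B$ we also have

$$J\ge1+\omega+d^2+(1-d)^2\ge1.5+\omega,\qquad J_c\ge\bar\Phi(0.15)\ge0.44.$$

Thus $J+2J_c\ge2.38+\omega$ there. In contrast, the gain $[\,0,\ 1\,]$ has

$$J+2J_c=2+\omega+2\bar\Phi(2)<2.05+\omega.$$

So NPG started anywhere in $\mathcal B$, with any step sizes in $(0,1/6]$, stays more than $0.33$ above $\mathcal L^*$ forever.

Moreover, $K_t\in\mathcal B$ for $t\in[0,1]$, and $f(0)<0<f(1)$. Hence $\mathcal B$ contains a nonoptimal stationary point. At that point (10) fails for every $\mu$, and (11) fails for every $\alpha$ and every $\beta<1$.

**The threshold cannot be raised.** Since $J_c<1/2$ always, the next lemma covers every risk level left out by Lemma 3.

**Lemma 7 (Sharpness).** *For each $z_0\in(0,1/2)$, there is an instance with $J_c(K_0)=\bar\Phi(z_0)$ in which $\mathcal L$ has a nonoptimal stationary point for some $\lambda>0$, and $D^*<J^*$ although Assumption 1 holds.*

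*Proof.* See Appendix V. ∎

## VI. Conclusion

The unconditional convergence claim of [1] is false. Gradient dominance and the linear NPG contraction hold exactly under the scalar condition (S), and they then follow from the ordinary LQR by the triangle inequality. A risk-neutral violation probability of at most $\bar\Phi(1/2)$ guarantees (S) for all multipliers and, under Slater's condition, strong duality. No larger constant does so.

## Appendix I: Proof of Lemma 2

Let $\Pi$ be the orthogonal projection of $\mathcal H$ onto the closed subspace $\{X_0=0\}$. By the LQR theorem, applied column by column, $y_t$ minimizes $\|y\|^2+t\|Cy\|^2$ over $\{X_0=W^{1/2}\}$. Hence

$$\Pi(y_t+tC^*Cy_t)=0.$$

Expanding the quadratic at its minimizer gives (6). Also, $\Pi y_0=0$, so

$$y_t-y_0=\Pi(y_t-y_0)=-t\Pi C^*Cy_t.$$

Applying $C$ gives (5) with $M=C\Pi C^*$. Substituting (5) back shows that $y_t$ is analytic. So is $K_t$, because the component $U_0$ of $y_t$ is $-K_tW^{1/2}$.

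For (7) we follow [2]. Let $P=Q_t+K^TRK+A_K^TPA_K$, and put $H=R+B^TPB$ and $E=RK-B^TPA_K$. For $\tilde K=K+\Delta\in\mathcal K$, direct expansion gives

$$Q_t+\tilde K^TR\tilde K+A_{\tilde K}^TPA_{\tilde K}-P=\Delta^TE+E^T\Delta+\Delta^TH\Delta.$$

Take the trace against $\Sigma_{\tilde K}$. By (1), the left side becomes $J_t(\tilde K)-\operatorname{tr}(PW)$, and the case $\Delta=0$ identifies $\operatorname{tr}(PW)$ with $J_t(K)$. Thus

$$J_t(\tilde K)-J_t(K)=\operatorname{tr}\big(\Sigma_{\tilde K}(\Delta^TE+E^T\Delta+\Delta^TH\Delta)\big).$$

Letting $\Delta\to0$ shows that $\nabla J_t(K)=2E\Sigma_K$. Taking $\tilde K=K_t$ and completing the square gives

$$J_t(K)-J_t(K_t)\le\operatorname{tr}(\Sigma_{K_t}E^TH^{-1}E)\lesssim\|E\|^2\lesssim\|\nabla J_t(K)\|^2.$$

Here we used $H\succeq R$, $\Sigma_K\succeq W$, and the boundedness of $\Sigma_{K_t}$ on $[0,\bar t]$. Together with (6), this proves (7). ∎

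## Appendix II: Proof of Lemma 4, Sufficiency

We have $f(0)<0\le f(\bar t)$, and $f>0$ beyond $\bar t$. Under (S) the zeros are isolated, and two consecutive zeros cannot both have positive slope. So $f$ has exactly one zero $t_*$, and $f(t)/(t-t_*)$ extends to a positive continuous function on $[0,\bar t]$. Since $y_t$ is Lipschitz on this interval,

$$\|y_t-y_{t_*}\|\lesssim|t-t_*|\lesssim|f(t)|.$$

Given $K\in\mathcal K$, put $y=y(K)$ and $t=\theta(s(K))\in[0,\bar t]$. As $\theta$ is Lipschitz,

$$|f(t)|=\big|\theta(\|Cy\|)-\theta(\|Cy_t\|)\big|\lesssim\|y-y_t\|.$$

The triangle inequality, (7) and (3) now give

$$\|y-y_{t_*}\|\lesssim\|y-y_t\|\lesssim\|\nabla\mathcal L(K)\|. \tag{13}$$

Set $K^*=K_{t_*}$. Comparing the components $U_0$ in (13) yields $\|K-K^*\|\lesssim\|\nabla\mathcal L(K)\|$. Hence any minimizer equals $K^*$, and one exists by Lemma 1.

Finally, write

$$\mathcal L(K)=J_{t_*}(K)+\psi(s(K)),\qquad\psi(s)=\lambda(g(s)-\delta)-t_*s^2.$$

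The function $\psi''$ is bounded, and $\psi'(s(K^*))=0$ because $f(t_*)=0$. By (6) and Taylor's theorem,

$$\mathcal L(K)-\mathcal L^*\lesssim\|y-y_{t_*}\|^2+\big(\|Cy\|-\|Cy_{t_*}\|\big)^2\lesssim\|y-y_{t_*}\|^2.$$

With (13), this is (10). ∎

## Appendix III: Proof of Lemma 5, Sufficiency

By Lemma 1, there is $r>0$ such that the closed $r$-neighborhood of $\mathcal K_\zeta$ is a compact subset of $\mathcal K$. Let $L$ bound the operator norm of the Hessian of $\mathcal L$ there. Choose $\kappa$ with $\Sigma_K\preceq\kappa I$ on $\mathcal K_\zeta$, and put $G=\nabla\mathcal L(K)\Sigma_K^{-1}$.

Take $\alpha$ so small that $\alpha\|G\|\le r$ on $\mathcal K_\zeta$, $\alpha L\le\sigma_{\min}(W)$, and $\alpha\le\kappa\mu$. The segment from $K$ to $K^+$ then lies in the neighborhood, and

$$\begin{aligned}
\mathcal L(K^+)-\mathcal L(K)&\le-\alpha\operatorname{tr}(G\Sigma_KG^T)+\tfrac12L\alpha^2\|G\|^2\\
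&\le-\tfrac\alpha2\operatorname{tr}(G\Sigma_KG^T)\le-\frac{\alpha}{2\kappa}\|\nabla\mathcal L(K)\|^2.
\end{aligned}$$

Thus $K^+\in\mathcal K_\zeta$, and (10) gives (11) with $\beta=1-\alpha/(2\kappa\mu)$. The same inequality and Lemma 4 give

$$\|K-K^*\|^2\lesssim\|\nabla\mathcal L(K)\|^2\le\frac{2\kappa}{\alpha}(\mathcal L(K)-\mathcal L^*),$$

so the gains also converge geometrically. ∎

## Appendix IV: Proof of Lemmas 4 and 5, Necessity

Since $\nabla J_t(K_t)=0$, equation (3) gives, for every $\lambda\ge0$,

$$\nabla\mathcal L(K_t)=-f(t)\,\nabla(s^2)(K_t),\qquad\frac{d}{dt}\mathcal L(K_t)=\frac{2\epsilon^2z'(t)}{z(t)^3}f(t). \tag{14}$$

If $z$ is constant, (S) holds. Otherwise $z'>0$ on $(0,\infty)$ by (8). Let $t_*>0$ be any zero of $f$.

Either hypothesis implies an inequality of the form (10) near $K_{t_*}$. For Lemma 4 this is immediate. For Lemma 5, take $\zeta>\mathcal L(K_{t_*})$. Then (11) and Taylor's theorem give, near $K_{t_*}$,

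$$(1-\beta)(\mathcal L(K)-\mathcal L^*)\le\mathcal L(K)-\mathcal L(K^+)=O(\|\nabla\mathcal L(K)\|^2).$$

In particular, $\mathcal L(K_{t_*})=\mathcal L^*$.

The analytic function $f$ is not identically zero, so $f(t_*+h)\sim ch^j$ for some $c\ne0$ and integer $j\ge1$. By (14), as $h\downarrow0$,

$$\mathcal L(K_{t_*+h})-\mathcal L^*\sim c_1c\,h^{j+1},\qquad\|\nabla\mathcal L(K_{t_*+h})\|^2=O(h^{2j}),$$

where $c_1>0$. The first quantity is nonnegative, so $c>0$. It is at most a constant times the second, so $j+1\ge2j$. Hence $j=1$ and $f'(t_*)=c>0$. ∎

## Appendix V: Proof of Lemma 7

In the system of Section V, set $\epsilon=z_0\sqrt{\omega+1/4}$. Then

$$z(t)=z_0\sqrt{\frac{\omega+1/4}{\omega+(2+t)^{-2}}},\qquad z(0)=z_0.$$

Let $\hat t=2/z_0-2$ and $\hat K=K_{\hat t}$, and let $\hat\lambda>0$ be the unique multiplier for which $f(\hat t)=0$. As $\omega\downarrow0$, we have $z(\hat t)\to1$ and $\hat tz'(\hat t)\to1-z_0$. By (9),

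$$f'(\hat t)\to2z_0-1<0.$$

Fix $\omega$ so small that $f'(\hat t)<0$. By (14), $\hat K$ is stationary, and $t\mapsto\mathcal L(K_t,\hat\lambda)$ has a strict local maximum at $\hat t$. So $\hat K$ is not a minimizer.

Now put $\delta=J_c(\hat K)$. Any $K_t$ with $t>\hat t$ verifies Assumption 1. Every feasible $K$ has $s(K)\le s(\hat K)$, and hence

$$J(K)\ge J_{\hat t}(\hat K)-\hat t\,s(K)^2\ge J(\hat K).$$

Thus $\hat K$ solves (2), and $\mathcal L(\hat K,\lambda)=J^*$ for every $\lambda\ge0$.

However, $\hat K$ minimizes $\mathcal L(\cdot,\lambda)$ for no $\lambda\ge0$. We have shown this for $\hat\lambda$, and for any other multiplier the derivative in (14) is nonzero at $\hat t$. Therefore $D(\lambda)<J^*$ for all $\lambda\ge0$. The function $D$ is Lipschitz because $|J_c-\delta|\le1$, and it tends to $-\infty$ by Assumption 1. Its supremum is thus attained, and $D^*<J^*$. ∎
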